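# CRITICAL POINTS AND RATES OF CONVERGENCE IN WEIGHTED KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* bias reduction; fixed design; local polynomial estimators; minimax rate; saturation.

## ABSTRACT

In univariate regression with a regular fixed design, we ask how much the Nadaraya-Watson and Gasser-Müller estimators can gain from a positive weight function. The kernel is a fixed symmetric Lipschitz density on $[-1,1]$, positive inside. The bandwidth is global and tends to zero, and the loss is the *IMSE* over an interior interval.

We construct weights that attain the minimax rate $n^{-2\beta/(2\beta+1)}$ on a whole Hölder ball when $1\le\beta\le5/2$, and the same rate for every $\beta>1$ when the slope of the curve stays away from zero. The value $5/2$ is sharp: if the curve has a nondegenerate extremum inside the interval, no weights independent of the errors improve on $n^{-5/6}$. For a smooth curve whose critical points are interior and of finite order, the least order being $k$, the best rate with such weights is exactly $n^{-(2k+1)/(2k+2)}$. For odd $k$ this requires a kernel with negative derivative on $(0,1)$.

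Under bounded fourth moments, the upper bounds also hold with weights estimated from the same sample. They extend to local polynomial estimators of any degree $p$, odd or even, with $p+5/2$ in place of $5/2$ and the $(p+1)$th derivative in place of the slope.

## 1. INTRODUCTION

The Nadaraya-Watson (NW) estimator (Nadaraya, 1964; Watson, 1964) and the Gasser-Müller (GM) estimator (Gasser and Müller, 1979) are local averages of the responses. Delicado and del Río (1997) inserted a fixed smooth weight function $w$ in these estimators and in the local polynomial (LP) fit, and found the leading terms of the bias and the variance. For a regression curve $g$ and a design density $f$, they remarked that $wf\propto(g')^{-1/2}$ lowers the NW bias from order $h^2$ to order $h^4$. This weight is singular at every critical point of $g$. If $g$ has a nondegenerate extremum, each weight covered by their results leaves the global rate at $n^{-4/5}$.

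Design-weighted LP fits were studied further by Einbeck and Augustin (2009). Yoon et al. (2023) obtained a multivariate equation for the weight that cancels the $h^2$ term in a ratio of kernel estimators. Hall and Turlach (1999) reached bias of order $h^4$ with data-dependent weights. Doosti and Hall (2016) and Boroumand et al. (2021) tilted a kernel estimator towards a pilot of higher order. We know of no earlier determination of the best rate of the weighted NW and GM estimators over all weight functions.

This paper obtains that rate by letting the weight depend on the bandwidth. Section 2 defines weights that cancel the bias to any prescribed order away from critical points, with a bound that remains valid through them. Section 3 gives the global rates and a matching lower bound. Section 4 estimates the weights and the bandwidth. Section 5 extends the upper bounds to LP estimators.

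The model is $Y_i=g(t_i)+e_i$, $1\le i\le n$, where $\int_0^{t_i}f=(i-1/2)/n$ for a known positive Lipschitz density $f$ on $[0,1]$. The errors are independent and centered, and $V(e_i)=\sigma^2(t_i)$ with $\sigma^2$ continuous and positive. The kernel $K$ is a symmetric density that vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$ and is positive on $(-1,1)$. We write $K_h(x)=K(x/h)/h$ and $V(K)=\int K^2$.

Boundary effects are not treated. We fix a nondegenerate compact interval $I\subset(0,1)$ and put $IMSE=E\int_I(\hat g-g)^2$.

For $\beta\ge1$, let $\ell$ be the largest integer strictly below $\beta$. The ball $\Sigma(\beta,M)$ consists of the functions on $[0,1]$ with $|g^{(j)}|\le M$ for $j\le\ell$ and $|g^{(\ell)}(u)-g^{(\ell)}(t)|\le M|u-t|^{\beta-\ell}$. Under Gaussian errors its minimax *IMSE* has order $n^{-2\beta/(2\beta+1)}$ (Stone, 1982; Tsybakov, 2009, Chapter 2). This fact is used only to interpret the results.

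## 2. WEIGHTED NW AND GM ESTIMATORS

With $s_0=0$, $s_i=(t_i+t_{i+1})/2$ and $s_n=1$, the estimators of Delicado and del Río are

$$\hat g_1(t,w)=\frac{\sum_i w(t_i)K_h(t-t_i)Y_i}{\sum_i w(t_i)K_h(t-t_i)},\qquad
\hat g_2(t,w)=\frac{\sum_i Y_i\int_{s_{i-1}}^{s_i}w(u)K_h(t-u)\,du}{\int_0^1w(u)K_h(t-u)\,du}.$$

Fix an integer $r\ge3$ and a $C^\infty$ function $L$ supported in $[-1,1]$, with $\int L=1$ and $\int x^jL(x)\,dx=0$ for $1\le j\le r$. Given an integrable curve $\gamma$, extended by zero outside $[0,1]$, put

$$\gamma_h=\gamma*L_h,\qquad z_j(u)=h^j\,\gamma_h^{(j+1)}(u)/\gamma_h'(u).$$

Lemma 2 in the Appendix constructs polynomials $\Psi_m(z_1,\dots,z_m)$ that depend only on $K$. The first is $\Psi_1=-z_1/2$. Set $\psi(u)=\sum_{m=1}^{r-2}\Psi_m(z(u))$ if $\gamma_h'(u)\ne0$ and $|z_j(u)|\le1$ for $1\le j\le r-2$. Otherwise set $\psi(u)=0$. Define

$$v_h[\gamma](u)=\exp\Big(\frac1h\int_0^u\psi(y)\,dy\Big).\tag{1}$$

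In Propositions 1 and 2 we take $v=v_h[g]$, and $\hat g(t)$ stands for either $\hat g_1(t,v/f)$ or $\hat g_2(t,v)$. The bias is controlled by

$$\Phi_h(t)=\sum_{1<j<\beta}h^j|g^{(j)}(t)|\,\min\Big\{1,\frac{h^{j-1}|g^{(j)}(t)|}{|g'(t)|}\Big\}^{(r-j)/(j-1)}.$$

Here and below, such a minimum equals 1 when the denominator vanishes.

**Proposition 1** *Let $1\le\beta\le r$. For $h$ small and $nh$ large, uniformly in $g\in\Sigma(\beta,M)$ and $t\in I$,*

$$|E(\hat g(t))-g(t)|\le C\Big(\Phi_h(t)+h^\beta+\frac1n\Big),\qquad V(\hat g(t))\le\frac C{nh}.$$

*If $\beta>1$ and $g'(t)\neq0$, then as $h\to0$ and $nh\to\infty$,*

$$V(\hat g(t))=\frac1{nh}V(K)\frac{\sigma^2(t)}{f(t)}+o\Big(\frac1{nh}\Big).$$

REMARKS:

1) Where $g'(t)\ne0$ we have $\Phi_h(t)=O(h^r)$. The bias is then $O(h^\beta+1/n)$, and the asymptotic variance is that of the unweighted estimator. The estimator is still a convex combination of the responses.

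2) For $r=3$, the function $v$ is proportional to $|g_h'|^{-1/2}$ on intervals where $h|g_h''|<|g_h'|$. It is constant on intervals where the reverse inequality holds. Thus the first term of (1) is a truncation of the ideal weight of Delicado and del Río. The later terms are found one order at a time, as in a WKB expansion.

## 3. GLOBAL BEHAVIOR

A zero $t^*$ of $g'$ is a critical point of *order* $k$ if $k\ge2$ is the least positive integer with $g^{(k)}(t^*)\neq0$. Order 2 means a nondegenerate extremum.

**Proposition 2** *(i) If $1\le\beta\le5/2$ and $h\asymp n^{-1/(2\beta+1)}$, then $IMSE=O(n^{-2\beta/(2\beta+1)})$ uniformly on $\Sigma(\beta,M)$.*

*(ii) For every $1<\beta\le r$ and $\delta>0$, the same holds uniformly over those $g\in\Sigma(\beta,M)$ with $|g'|\ge\delta$ on $I$.*

*(iii) Let $g\in C^\infty[0,1]$ have critical points in $I$, all of finite order, and let $k$ be the least of these orders. If $r>k$ and $h\asymp n^{-1/(2k+2)}$, then $IMSE=O(n^{-(2k+1)/(2k+2)})$.*

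Part (i) places no restriction on the number or the nature of the critical points.

For the converse, call $w\ge0$ *admissible* if it is nonrandom and the denominator of the estimator is positive almost everywhere on $I$. In the GM case $w$ must also be integrable. An admissible weight may depend on $g$, $f$, $\sigma^2$, $n$ and $h$ in any way. No smoothness or uniform bound is required.

**Proposition 3** *Let $g$ be Lipschitz on $[0,1]$, and of class $C^k$ near a critical point of order $k$ in the interior of $I$. If $k$ is odd, assume that $K$ is differentiable on $(0,1)$ with $K'<0$. There are $c_0,h_0>0$ such that, for large $n$, all $h\le h_0$ and all admissible $w$, both $\hat g_1(\cdot,w)$ and $\hat g_2(\cdot,w)$ satisfy*

$$IMSE\ge c_0\Big(h^{2k+1}+\frac1{1+nh}\Big).$$

The two propositions give our main result. Write $IMSE^*(g)$ for the infimum of the *IMSE* over admissible $w$ and $h\le h_0$, for either estimator.

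**Corollary** *(i) If $g\in\Sigma(5/2,M)$ has a nondegenerate extremum in the interior of $I$, then*

$$IMSE^*(g)\asymp n^{-5/6}.$$

*(ii) Let $g$ and $k$ be as in Proposition 2(iii), with the order $k$ attained in the interior of $I$. If $k$ is odd, assume $K'<0$ on $(0,1)$. Then*

$$IMSE^*(g)\asymp n^{-(2k+1)/(2k+2)}.$$

Indeed, the bound of Proposition 3 has minimal order at $h\asymp n^{-1/(2k+2)}$. Parts (i) and (iii) of Proposition 2 supply the matching upper bounds.

REMARKS:

1) Every ball $\Sigma(\beta,M)$ contains a parabola with vertex inside $I$. Hence, for $\beta\ge1$ and $h\to0$, admissible weights can attain the minimax rate throughout the ball if and only if $\beta\le5/2$.

2) A bias of order $h^4$ would give the rate $n^{-8/9}$. One nondegenerate extremum rules this out for every admissible weight. On the other hand, that rate is surpassed for a smooth curve without critical points in $I$, or whose critical points all have finite order at least 4.

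3) By conditioning, the lower bound on the rate extends to random weights and bandwidths $h\le h_0$ that are independent of the errors. It makes no claim about weights that depend on the errors, or about estimators that weight the numerator only.

## 4. ESTIMATED WEIGHTS

Let $J\subset(0,1)$ be a compact interval containing $I$ in its interior, and let $\|\cdot\|_I$, $\|\cdot\|_J$ be the $L^2$ norms. Let $\bar g$ be any square integrable pilot estimator, which may use the whole sample. For $v=v_h[\bar g]$ define the operator

$$S_h\gamma=\frac{K_h*(v\gamma)}{K_h*v}.$$

Let $\mathcal H$ be the set of powers of $1/2$ in $[n^{-1/2},1/\log n]$, and let $\hat h$ be the smallest minimizer over $\mathcal H$ of

$$\|S_h\bar g-\bar g\|_I^2+\frac1{nh}.$$

Tuning by the distance to a more accurate pilot is in the spirit of Doosti and Hall (2016). The final estimator is $\hat g_1(t,v/f)$ or $\hat g_2(t,v)$, with bandwidth $\hat h$ and $v=v_{\hat h}[\bar g]$.

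**Proposition 4** *Assume that the $E(e_i^4)$ are uniformly bounded, and let $1\le\beta\le r$. For large $n$, uniformly in $g\in\Sigma(\beta,M)$,*

$$IMSE\le C\min_{h\in\mathcal H}\Big(\|\Phi_h\|_I^2+h^{2\beta}+\frac1{nh}\Big)+C\,E\|\bar g-g\|_J^2 .$$

*In particular, let $\bar g$ be the unweighted GM estimator with kernel $L$ and bandwidth $b$. The rates of Proposition 2(i) and (ii) hold for $b=n^{-1/(2\beta+1)}$. The rate of Proposition 2(iii) holds for $b=n^{-1/(2r+1)}$.*

REMARK: In the last case the procedure attains the order of $IMSE^*(g)$ given in the Corollary without knowing the location of the critical points or the value of $k<r$. No sample splitting is needed.

## 5. WEIGHTED LOCAL POLYNOMIAL ESTIMATORS

Let $\hat g_3(t,w;p)$ be the value at $t$ of the polynomial $P$ of degree at most $p$ that minimizes

$$\sum_i\big(Y_i-P(t_i)\big)^2K_h(t_i-t)\,w(t_i).$$

Put $q=p+1$, fix $r\ge q+2$ and let $N=r-q$. Choose a real root $\lambda$ of

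$$\det\Big(\int x^{i+j+1}K(x)e^{\lambda x}dx\Big)_{0\le i,j\le p}=0.\tag{2}$$

Lemma 1 shows that a root exists and that for even $p$ we may take $\lambda=0$, which we do. Now let

$$z_j(u)=h^j\,\gamma_h^{(q+j)}(u)/\gamma_h^{(q)}(u).$$

With the polynomials of Lemma 2, set $\psi(u)=\lambda+\sum_{m=1}^{N-1}\Psi_m(z(u))$ if $\gamma_h^{(q)}(u)\ne0$ and $|z_j(u)|\le1$ for $1\le j<N$. Otherwise set $\psi(u)=\lambda$. Define $v_h[\gamma]$ by (1), and put

$$\Phi_h(t)=\sum_{q<j<\beta}h^j|g^{(j)}(t)|\,\min\Big\{1,\frac{h^{j-q}|g^{(j)}(t)|}{|g^{(q)}(t)|}\Big\}^{(r-j)/(j-q)}.$$

Let $S_h\gamma(t)$ be the value at $t$ of the least squares polynomial fit of degree $p$ to $\gamma$ under the measure $K_h(u-t)v(u)\,du$. Let $K^*$ be the equivalent kernel of degree $p$ associated with $K(x)e^{\lambda x}$, written $W_0$ in the Appendix. The *order* of a zero $t^*$ of $g^{(q)}$ is the least $k>q$ with $g^{(k)}(t^*)\ne0$. For $p=0$ these definitions reduce to the earlier ones.

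**Proposition 5** *For every $p\ge0$, Propositions 1, 2 and 4 hold for $\hat g_3(t,v/f;p)$ with these definitions and the following replacements: $g'$ by $g^{(p+1)}$, critical points by zeros of $g^{(p+1)}$, $V(K)$ by $V(K^*)$, the condition $\beta>1$ by $\beta>p+1$, and $5/2$ by $p+5/2$.*

REMARKS:

1) For even $p$, $K^*$ is the usual equivalent kernel. The asymptotic variance is therefore unchanged where $g^{(p+1)}\ne0$.

2) For odd $p$, Delicado and del Río showed that a fixed weight does not affect the leading bias. Weights that vary on the scale of $h$ do affect it. For the local linear estimator on $\Sigma(7/2,M)$, the rate improves from $n^{-4/5}$ to $n^{-7/8}$.

3) The factor $e^{\lambda u/h}$ in $v$ is a version of the skewing device of Choi and Hall (1998), and it removes the term of order $h^{p+1}$. The further gain comes from the $\Psi_m$.

4) We have not proved a lower bound for $p\ge1$. Whether $p+5/2$ is sharp in that case remains open.

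## APPENDIX: PROOFS

Propositions 1, 2 and 4 are proved in the notation of Section 5, which also proves Proposition 5. The NW estimator is the LP estimator with $p=0$, and statements about the GM estimator refer to $p=0$. The constants $C$ never depend on $n$, $h$, $t$ or $\gamma$. They are uniform on $\Sigma(\beta,M)$, except in the proofs of Propositions 2(iii) and 3, where $g$ is fixed.

Let $\mathcal P_p$ be the polynomials of degree at most $p$, and let $U(x)=(1,x,\dots,x^p)^{\mathrm T}$. For $\theta\in L^\infty[-1,1]$ define

$$\rho_\theta(x)=\exp\Big(\lambda x+\int_0^x\theta\Big),\qquad A_\theta=\int UU^{\mathrm T}K\rho_\theta,$$

$$W_\theta(x)=U(0)^{\mathrm T}A_\theta^{-1}U(x)K(x)\rho_\theta(x),\qquad B_\theta G=\int_{-1}^1W_\theta G-G(0).$$

Thus $B_\theta G$ is the error at 0 of the least squares fit to $G$ under $K\rho_\theta$, and $B_\theta$ vanishes on $\mathcal P_p$.

For $\theta$ in a bounded set, $\rho_\theta$ is uniformly Lipschitz and bounded above and away from zero. Hence $A_\theta^{-1}$ is uniformly bounded, and $W_\theta$ is uniformly bounded and Lipschitz on $[-1,1]$. The map $\theta\mapsto W_\theta\in C[-1,1]$ is built from bounded linear maps, products, the exponential and matrix inversion. It is therefore smooth, and each of its derivatives is bounded on bounded sets.

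The function $\psi$ is bounded by a constant that does not depend on $\gamma$ or $h$. With $\theta(x)=\psi(t+hx)-\lambda$ we have

$$\frac{v(t+hx)}{v(t)}=\rho_\theta(x),\qquad S_hg(t)=\int_{-1}^1W_\theta(x)g(t+hx)\,dx.\tag{3}$$

**Lemma 1** *Equation (2) has a real root, and $0$ is a root for even $p$. For any root $\lambda$, writing $\tau$ for a constant function,*

$$B_0x^q=0,\qquad \kappa:=\frac d{d\tau}B_\tau x^q\Big|_{\tau=0}\ne0,\qquad B_0x^{q+1}=\kappa .$$

*Proof.* The matrix in (2) represents the quadratic form $Q\mapsto\int xQ^2Ke^{\lambda x}dx$ on $\mathcal P_p$. For $\lambda\ge0$ the form is at least

$$\tfrac12e^{\lambda/2}\int_{1/2}^1Q^2K-\int_{-1}^0Q^2K .$$

It is therefore positive definite for large $\lambda$ and, by symmetry, negative definite for large $-\lambda$. Its smallest eigenvalue vanishes somewhere in between. At $\lambda=0$, the substitution $Q(x)\mapsto Q(-x)$ changes the sign of the form. So the determinant vanishes there when the dimension $p+1$ is odd.

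Fix a root, and let $\langle\cdot\rangle$ denote integration against $K(x)e^{\lambda x}$. There is a nonzero $Q\in\mathcal P_p$ such that $P=xQ$ is orthogonal to $\mathcal P_p$. Then $P$ has degree $q$, and we take it monic. Writing $R=R(0)+xR_1$ shows that

$$\langle RQ\rangle=R(0)\langle Q\rangle,\qquad R\in\mathcal P_q.\tag{4}$$

Let $P_\tau$ be $x^q$ minus its fit under $Ke^{(\lambda+\tau)x}$. Then $P_0=P$ and $B_\tau x^q=-P_\tau(0)$, so $B_0x^q=0$. Differentiate $\int P_\tau QKe^{(\lambda+\tau)x}dx=0$ at $\tau=0$ and apply (4). This gives $\kappa\langle Q\rangle=\langle P^2\rangle>0$, so $\kappa\neq0$ and $\langle Q\rangle\ne0$.

By (4), $Q/\langle Q\rangle$ represents evaluation at 0 on $\mathcal P_p$. Hence $W_0=QKe^{\lambda x}/\langle Q\rangle$, and $B_0x^{q+1}=\langle x^qP\rangle/\langle Q\rangle=\langle P^2\rangle/\langle Q\rangle=\kappa$. □

Say that a polynomial in $z_1,z_2,\dots$ has *grade* $m$ if each of its monomials $z_{j_1}\cdots z_{j_l}$ satisfies $j_1+\dots+j_l=m$.

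**Lemma 2** *There are polynomials $\Psi_m$ of grade $m$, $1\le m<N$, depending only on $K$, $p$ and $\lambda$, with $\Psi_1=-z_1/(q+1)$ and the following property. Suppose that $G\in C^r[-1,1]$ and that $G^{(q)}$ has no zero. Suppose also that, for some $\varepsilon\le1$, the functions $z_j=G^{(q+j)}/G^{(q)}$ satisfy $|z_j|\le\varepsilon^j$ on $[-1,1]$ for $1\le j\le N$. Then $\theta=\sum_{m<N}\Psi_m(z)$ satisfies*

$$|B_\theta G|\le C|G^{(q)}(0)|\,\varepsilon^N .$$

*Proof.* Begin with arbitrary polynomials $\Psi_m$ of grade $m$. We have $z_j'=z_{j+1}-z_1z_j$ for $j<N$. So differentiation in $x$ acts on polynomials in $z$ as a derivation $D$ that raises the grade by one.

Put $\zeta=z(0)$ and $\zeta_0=1$. Expand $\Psi_m(z(x))$ at 0, with a remainder involving its derivative of order $N-m$, which has grade $N$. Uniformly on $[-1,1]$,

$$\theta=\sum_{m=1}^{N-1}\theta_m+O(\varepsilon^N),\qquad \theta_m(x)=\sum_{l=0}^{m-1}(D^l\Psi_{m-l})(\zeta)\frac{x^l}{l!}=O(\varepsilon^m).$$

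Since $|z_1|\le1$, we have $|G^{(r)}|\le\varepsilon^N|G^{(q)}|\le e\,\varepsilon^N|G^{(q)}(0)|$. Hence, up to an element of $\mathcal P_p$, which $B_\theta$ annihilates,

$$\frac{G(x)}{G^{(q)}(0)}=\sum_{j=0}^{N-1}\frac{\zeta_jx^{q+j}}{(q+j)!}+O(\varepsilon^N).$$

Insert both expressions in the Taylor expansion of degree $N-1$ of $\theta\mapsto B_\theta$ at 0. Its remainder is $O(\|\theta\|_\infty^N)=O(\varepsilon^N)$. Terms of grade at least $N$ are also $O(\varepsilon^N)$. Therefore

$$\frac{B_\theta G}{G^{(q)}(0)}=\sum_{m=0}^{N-1}R_m(\zeta)+O(\varepsilon^N),$$

where $R_m$, a polynomial of grade $m$, is the coefficient of $\eta^m$ in

$$B_{\sum_i\eta^i\theta_i}\Big(\sum_j\frac{\eta^j\zeta_jx^{q+j}}{(q+j)!}\Big).$$

Lemma 1 gives $R_0=0$. For $m\ge1$, $R_m$ involves only $\theta_1,\dots,\theta_m$. Among these, $\Psi_m$ occurs only as the constant term of $\theta_m$, and it enters $R_m$ only through the first derivative of $B$ applied to $x^q/q!$. Thus

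$$R_m=\kappa\Psi_m/q!+T_m,$$

where $T_m$ has grade $m$ and is determined by $\Psi_1,\dots,\Psi_{m-1}$. Define $\Psi_m=-q!\,T_m/\kappa$ recursively, so that every $R_m$ vanishes. Lemma 1 gives $T_1=\kappa z_1/(q+1)!$, which yields the stated $\Psi_1$. □

**Lemma 3** *Let $g\in\Sigma(\beta,M)$ with $1\le\beta\le r$, let $\gamma$ be integrable, and let $v=v_h[\gamma]$. For small $h$ and $t\in I$,*

$$|S_hg(t)-g(t)|\le C\big(\Phi_h(t)+h^\beta+\Delta(t)\big),\qquad \Delta(t)=\frac1h\int_{t-2h}^{t+2h}|\gamma-g| .$$

*Proof.* Let $G(x)=\gamma_h(t+hx)$ and take $\theta$ as in (3). Put $a_j=|G^{(j)}(0)|$ for $q\le j<r$, and $a_r=\sup_{[-1,1]}|G^{(r)}|$. For $q<j\le r$ let

$$\varphi_j(a,b)=b\,\min\{1,b/a\}^{(r-j)/(j-q)}.$$

We first show that

$$|B_\theta G|\le C\sum_{j=q+1}^r\varphi_j(a_q,a_j).\tag{5}$$

Suppose that $a_q>0$ and $\varepsilon:=\max_{j>q}(a_j/a_q)^{1/(j-q)}\le1/4$. On $[-1,1]$, Taylor's formula gives $|G^{(q+j)}|\le a_q\varepsilon^je^\varepsilon$ for $1\le j\le N$, and $|G^{(q)}|\ge a_q(2-e^\varepsilon)$. Hence

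$$|G^{(q+j)}/G^{(q)}|\le2\varepsilon^j\le(2\varepsilon)^j\le1 .$$

The truncation in $\psi$ is therefore inactive on $[t-h,t+h]$, and Lemma 2 gives $|B_\theta G|\le Ca_q\varepsilon^N$. For an index $j$ attaining the maximum that defines $\varepsilon$, we have $a_q\varepsilon^N=\varphi_j(a_q,a_j)$.

In the remaining case, let $a_j$ be the largest of $a_{q+1},\dots,a_r$. Then $a_j\ge4^{-N}a_q$, so $\varphi_j(a_q,a_j)\ge4^{-N^2}a_j$. Subtracting from $G$ its Taylor polynomial of degree $p$ gives $|B_\theta G|\le C\sum_{i=q}^ra_i\le Ca_j$. This proves (5).

Next, with $g_h=g*L_h$, the following bounds hold on $[t-h,t+h]$:

$$h^j|(\gamma_h-g_h)^{(j)}|\le C\Delta(t)\quad(0\le j\le r),$$

$$h^j|g_h^{(j)}-g^{(j)}|\le Ch^\beta\quad(0\le j<\beta),\qquad h^j|g_h^{(j)}|\le Ch^\beta\quad(\beta\le j\le r).$$

The first follows from the boundedness of $L^{(j)}$. For the other two, subtract the Taylor polynomial of $g$ at the point in question. Convolution with $L_h$ reproduces that polynomial, and the remainder is $O(h^\beta)$ within distance $h$.

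Each $\varphi_j$ is Lipschitz on $[0,\infty)^2$, since it is continuous and its partial derivatives are bounded by $N$ on both sides of the diagonal. We use this for $j<\beta$, and we use $\varphi_j(a,b)\le b$ for $j\ge\beta$. The sum in (5) is then at most $\Phi_h(t)+C(h^\beta+\Delta(t))$.

Finally, $S_hg(t)-g(t)=B_\theta G+B_\theta\big(g(t+h\,\cdot)-G\big)$. The bounds with $j=0$ show that the last term is $O(h^\beta+\Delta(t))$. □

For the LP estimator let $c_i=\mathbf 1\{|t_i-t|\le h\}/(nf(t_i))$. For the GM estimator let $c_i$ be the length of $[s_{i-1},s_i]\cap[t-h,t+h]$. In both cases $c_i\le C/n$ and $c_i$ does not depend on $v$. For $nh\ge1$, the indices with $c_i>0$ form a block of $O(nh)$ consecutive integers. The sums below run over this block.

**Lemma 4** *Let $v=v_h[\gamma]$ and $t\in I$, with $h$ small and $nh$ large. Then $\hat g(t)=h^{-1}\sum c_i\omega_iY_i$, where*

$$\max|\omega_i|+\sum|\omega_{i+1}-\omega_i|\le C,\qquad\Big|h^{-1}\sum c_i\omega_ig(t_i)-S_hg(t)\Big|\le\frac Cn$$

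*for $g\in\Sigma(\beta,M)$. Moreover, $\omega_i=W_\theta(x_i)+O(1/(nh))$ whenever $x_i=(t_i-t)/h\in[-1,1]$, with $\theta$ as in (3).*

*Proof.* For the GM estimator, $\omega_i$ is the mean of $W_\theta((u-t)/h)$ over the interval defining $c_i$. All the claims follow because $W_\theta$ and $g$ are Lipschitz and $s_i-s_{i-1}\le C/n$.

For the LP estimator,

$$\omega_i=U(0)^{\mathrm T}\tilde A^{-1}(UK\rho_\theta)(x_i),\qquad \tilde A=h^{-1}\sum c_i(UU^{\mathrm T}K\rho_\theta)(x_i).$$

Divide $[0,1]$ into $n$ intervals of $f$-mass $1/n$, each containing one design point. This shows that $|n^{-1}\sum_{i=1}^n\chi(t_i)-\int\chi f|$ is at most $1/n$ times the total variation of $\chi$. For $H$ Lipschitz on $[-1,1]$ and zero elsewhere, take $\chi(u)=H((u-t)/h)/(hf(u))$. We obtain

$$\Big|h^{-1}\sum c_iH(x_i)-\int_{-1}^1H\Big|\le\frac C{nh}\big(\|H\|_\infty+\mathrm{Lip}(H)\big).\tag{6}$$

Hence $\tilde A^{-1}=A_\theta^{-1}+O(1/(nh))$, which proves the first and last claims.

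Both smoothers reproduce constants, so in the remaining claim we may replace $g$ by $g-g(t)$. Apply (6) to $H=UK\rho_\theta\,\{g(t+h\,\cdot)-g(t)\}$, whose supremum and Lipschitz constant are $O(h)$. Together with the bound on $\tilde A^{-1}-A_\theta^{-1}$, this gives an error $O(1/n)$. □

**Proof of Proposition 1.**

The bias bound follows from Lemma 4 and from Lemma 3 with $\gamma=g$. Also

$$V(\hat g(t))=h^{-2}\sum c_i^2\omega_i^2\sigma^2(t_i)\le\frac C{nh}.$$

Let $\beta>q$ and $g^{(q)}(t)\ne0$. Uniformly for $|u-t|\le h$, we have $g_h^{(q)}(u)\to g^{(q)}(t)$ and, for $j\ge1$,

$$h^jg_h^{(q+j)}(u)=\int L^{(j)}(x)\big\{g^{(q)}(u-hx)-g^{(q)}(u)\big\}dx\to0 .$$

Thus $\theta\to0$ and $W_\theta\to W_0=K^*$ uniformly. Apart from a bounded number of indices at the ends of the block, $c_i=(1+o(1))/(nf(t))$. The spacings of the $x_i$ are $(1+o(1))/(nhf(t))$. The variance is therefore $(1+o(1))\sigma^2(t)/(nhf(t))$ times a Riemann sum converging to $V(K^*)$. For $p=0$ we have $K^*=K$. □

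**Lemma 5** *Let $0<\alpha\le1/2$. Let $\phi\in C^1[0,1]$ satisfy $|\phi'|\le M$ and $|\phi'(u)-\phi'(t)|\le M|u-t|^\alpha$. Then*

$$\int_0^1\phi'^2\min\{1,h^2\phi'^2/\phi^2\}\le5M^2h^{2\alpha}.$$

*Proof.* Let $\Lambda$ be a connected component of $\{\phi'\neq0\}$, and let $M_\Lambda=\sup_\Lambda|\phi'|$. Either $\Lambda=[0,1]$ or $\phi'$ vanishes at an endpoint of $\Lambda$. In both cases $M_\Lambda\le M|\Lambda|^\alpha$. So the components with $|\Lambda|\le h$ contribute at most $M^2h^{2\alpha}$ in total.

On a component with $|\Lambda|>h$, the function $\phi$ is monotone. The substitution $y=\phi(t)$ bounds its contribution by

$$M_\Lambda\int_{\mathbb R}\min\{1,h^2M_\Lambda^2/y^2\}\,dy=4hM_\Lambda^2\le4M^2h|\Lambda|^{2\alpha}\le4M^2h^{2\alpha}|\Lambda| .$$

The last step uses $2\alpha\le1$. The lengths $|\Lambda|$ add up to at most one. □

**Proof of Proposition 2.**

By Proposition 1, $IMSE\le C\{\|\Phi_h\|_I^2+h^{2\beta}+1/(nh)\}$. It remains to bound $\|\Phi_h\|_I$.

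(i) If $\beta\le q+1$, then $\Phi_h=0$. If $q+1<\beta\le q+3/2$, only the term $j=q+1$ is present, and its exponent $r-q-1$ is at least one. Lemma 5 with $\phi=g^{(q)}$ and $\alpha=\beta-q-1$ gives $\|\Phi_h\|_I^2\le5M^2h^{2\beta}$.

(ii) If $|g^{(q)}|\ge\delta$ on $I$, every term of $\Phi_h$ is at most $Ch^r\le Ch^\beta$.

(iii) Take $\beta=k+1$. Zeros of finite order are isolated, so $g^{(q)}$ has finitely many in $I$. Outside fixed neighborhoods of them, $\Phi_h\le Ch^r$.

Near a zero $t^*$ of order $k'\ge k$, put $d=|t-t^*|$. Then $|g^{(q)}(t)|\ge d^{k'-q}/C$, and $|g^{(j)}(t)|\le Cd^{k'-j}$ for $q<j\le k$. The $j$th term of $\Phi_h(t)$ is thus at most

$$Ch^jd^{k-j}\min\{1,h/d\}^{r-j}\le Ch^k\min\{1,h/d\},$$

because $r>k$. Integrating the square gives $\|\Phi_h\|_I^2\le Ch^{2k+1}$.

In each case the stated bandwidth gives the stated rate. □

The lower bound rests on the fact that no weighting reproduces a pure power.

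**Lemma 6** *Let $k\ge2$, and let $K$ be as in Proposition 3. If a locally finite positive measure $\mu$ on $\mathbb R$ satisfies*

$$\int K(x-y)(y^k-x^k)\,\mu(dy)=0\quad\text{for almost every }x,\tag{7}$$

*then $\mu=0$.*

*Proof.* All limits in $x$ are taken through points such that (7) holds at both $x$ and $-x$. The reflection of $\mu$ about 0 also satisfies (7).

We first show that $\mu$ has no mass on $0<|y|<1$. By (7), $F(x)=\int K(x-y)y^k\mu(dy)$ is $O(|x|^k)$ as $x\to0$. For even $k$, Fatou's lemma gives $\int_{(-1,1)}K(y)y^k\mu(dy)=0$, as required. For odd $k$, as $x\downarrow0$,

$$\int y^k\,\frac{K(y-x)-K(y+x)}{2x}\,\mu(dy)=\frac{F(x)-F(-x)}{2x}\to0 .$$

The integrand is nonnegative because $K$ is symmetric and unimodal. For $0<|y|<1$ it converges to $-y^kK'(y)>0$. Fatou's lemma again gives the claim.

Now suppose that $\mu((i-1,i))=0$ for an integer $i\ge1$, and let $x\downarrow i$ in (7). Only $y\ge i$ contributes. The negative part of the integrand comes from $y\in[i,x)$, and its integral is $O(x^k-i^k)\to0$. So the integral of the positive part also tends to zero. Fatou's lemma gives

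$$\int_{(i,i+1)}K(i-y)(y^k-i^k)\,\mu(dy)=0,$$

that is, $\mu((i,i+1))=0$. By induction and reflection, $\mu$ is carried by the integers.

Write $\alpha_i=\mu(\{i\})$. For $i\ge0$ and all $x\in(i,i+1)$, (7) and continuity give

$$\alpha_iK(x-i)(x^k-i^k)=\alpha_{i+1}K(i+1-x)\big((i+1)^k-x^k\big).$$

Hence $\alpha_i=0$ if and only if $\alpha_{i+1}=0$. Take $i=0$, multiply the identities at $x$ and at $1-x$, and cancel $K(x)K(1-x)$:

$$\alpha_0^2\,x^k(1-x)^k=\alpha_1^2\,(1-x^k)\big(1-(1-x)^k\big).$$

Divide by $x$ and let $x\downarrow0$. Since $k\ge2$, we get $k\alpha_1^2=0$. So $\alpha_i=0$ for all $i\ge0$, and reflection gives $\mu=0$. □

**Lemma 7** *Under the assumptions of Proposition 3 there are $c_1,h_0>0$ with the following property. Let $h\le h_0$, and let $\nu$ be a finite positive measure on $[0,1]$ with $\int K_h(t-u)\nu(du)>0$ for almost every $t\in I$. Then*

$$m(t)=\frac{\int K_h(t-u)g(u)\,\nu(du)}{\int K_h(t-u)\,\nu(du)}\quad\text{satisfies}\quad\|m-g\|_I^2\ge c_1h^{2k+1}.$$

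*Proof.* Otherwise there are $h_j\to0$ and $\nu_j$ with $h_j^{-2k-1}\|m_j-g\|_I^2\to0$. Let $t^*$ be the critical point, and let $\mu_j$ be the image of $\nu_j$ under $u\mapsto(u-t^*)/h_j$. Put

$$G_j(y)=\frac{k!\,\{g(t^*+h_jy)-g(t^*)\}}{h_j^k\,g^{(k)}(t^*)},\qquad b_j(x)=\frac{k!\,(m_j-g)(t^*+h_jx)}{h_j^k\,g^{(k)}(t^*)}.$$

Then $G_j(y)\to y^k$ uniformly on compact sets, and $b_j\to0$ in $L^2$ on compact sets. Pass to a subsequence along which $b_j\to0$ almost everywhere. For almost every $x$ and all large $j$,

$$\int K(x-y)\{G_j(y)-G_j(x)-b_j(x)\}\,\mu_j(dy)=0.\tag{8}$$

Positivity of the denominator implies $\mu_j([-2,2])>0$, so we may normalize this mass to be one.

We claim that $\sup_j\mu_j([-R,R])<\infty$ for every $R$. Assume this for some $R\ge2$. Choose $x\in(R-\frac12,R-\frac14)$ at which (8) holds and $b_j(x)\to0$. For large $j$, the expression in braces is bounded on $[x-1,R]\subset[-R,R]$, and it is at least $(R^k-x^k)/2>0$ on $[R,x+1]$. For $y\in[R,R+\frac14]$ we have $K(x-y)\ge\min_{|u|\le3/4}K(u)>0$. Thus (8) gives

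$$\mu_j\big((R,R+\tfrac14]\big)\le C_R\,\mu_j([-R,R]).$$

The same argument applies to the left of $-R$, where the braces again have constant sign and are bounded away from zero. The claim follows by induction.

A further subsequence therefore converges vaguely to a locally finite measure $\mu$, and $\mu([-2,2])\ge1$. The function $K(x-\cdot)$ is continuous except possibly at $x\pm1$, and for almost every $x$ these points carry no $\mu$-mass. We may thus pass to the limit in (8) and obtain (7). This contradicts Lemma 6. □

**Proof of Proposition 3.**

For the NW estimator, $E(\hat g_1)=m$ with $\nu=\sum w(t_i)\delta_{t_i}$. For the GM estimator take $\nu(du)=w(u)\,du$. Since $g$ is Lipschitz, $|E(\hat g_2)-m|\le C/n$, whatever the weight. By Lemma 7, the integrated squared bias of either estimator is at least $c_1h^{2k+1}/2-C/n^2$.

Either estimator is a linear combination of at most $C(1+nh)$ responses, with coefficients that add up to one. By the Cauchy-Schwarz inequality its variance is at least $\min\sigma^2/\{C(1+nh)\}$. For large $n$, half of the integrated variance absorbs the term $C/n^2$. □

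**Proof of Proposition 4.**

For $h\in\mathcal H$ let

$$Z_h(t)=h^{-1}\max_l\Big|\sum_{i\le l}c_ie_i\Big| .$$

This variable does not involve the weight. Lemma 4 holds for every $\gamma$, hence for every realization of $\bar g$. Summation by parts then gives

$$|\hat g(t)-S_{\hat h}g(t)|\le C\big(Z_{\hat h}(t)+1/n\big),\qquad t\in I.\tag{9}$$

Doob's maximal inequality and the moment assumption yield

$$E(Z_h^4(t))\le Ch^{-4}\Big(\sum c_i^2\Big)^2\le\frac C{(nh)^2}.$$

For large $n$, the variables $Z_h(t)$ and $Z_h(t')$ are independent when $|t-t'|>3h$. Therefore $X_h=nh\|Z_h\|_I^2$ satisfies $E(X_h)\le C$ and $V(X_h)\le Ch$. Since $X_h\le E(X_h)+1+(X_h-E(X_h))^2$,

$$E\|Z_{\hat h}\|_I^2\le E\Big(\frac C{n\hat h}\Big)+\sum_{h\in\mathcal H}\frac{V(X_h)}{nh}\le E\Big(\frac C{n\hat h}\Big)+\frac{C\log n}n.\tag{10}$$

Put $d=\|\bar g-g\|_J$. By (3) and the boundedness of $W_\theta$, we have $\|S_h(\bar g-g)\|_I\le Cd$. So $\|S_hg-g\|_I$ and $\|S_h\bar g-\bar g\|_I$ differ by at most $Cd$. For every $h\in\mathcal H$, the definition of $\hat h$ now gives

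$$\|S_{\hat h}g-g\|_I^2+\frac1{n\hat h}\le4\Big(\|S_hg-g\|_I^2+\frac1{nh}\Big)+Cd^2\le C\Big(\|\Phi_h\|_I^2+h^{2\beta}+\frac1{nh}+d^2\Big).$$

The second inequality is Lemma 3 with $\gamma=\bar g$, for which $\|\Delta\|_I\le4d$. Take expectations and combine with (9) and (10). As $(\log n)/n\le1/(nh)$ on $\mathcal H$, the first assertion follows.

The pilot $\bar g(t)=\sum_iY_i\int_{s_{i-1}}^{s_i}L_b(t-u)\,du$ has, on $J$, mean $(g*L_b)(t)+O(1/n)$ and variance $O(1/(nb))$. Hence $E(d^2)\le C\{b^{2\beta}+1/(nb)\}$ on $\Sigma(\beta,M)$.

For large $n$, $\mathcal H$ contains a bandwidth of each order used in Proposition 2. The bounds on $\|\Phi_h\|_I$ proved there give the rates in cases (i) and (ii). In case (iii), apply the first assertion with $\beta=k+1$ and the bound for the pilot with $\beta=r$. The pilot term $n^{-2r/(2r+1)}$ is negligible because $r\ge k+1$. □

## BIBLIOGRAPHY

Boroumand, F., Shakeri, M. T., Kordzakhia, N., Salehi, M. and Doosti, H. (2021). "Tilted nonparametric regression function estimation". arXiv:2102.02381.

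Choi, E. and Hall, P. (1998). "On bias reduction in local linear smoothing". *Biometrika*, **85**, 333–345.

Delicado, P. and del Río, M. (1997). "Weighted nonparametric regression". *Commun. Statist.-Theory and Meth.*, **26**, 2983–2998.

Doosti, H. and Hall, P. (2016). "Making a non-parametric density estimator more attractive, and more accurate, by data perturbation". *J. Roy. Statist. Soc.*, Ser. B, **78**, 445–462.

Einbeck, J. and Augustin, T. (2009). "On design-weighted local fitting and its relation to the Horvitz-Thompson estimator". *Statistica Sinica*, **19**, 103–123.

Gasser, T. and Müller, H.-G. (1979). "Kernel estimation of regression functions". In *Smoothing Techniques for Curve Estimation*, 23–68. Springer-Verlag, Heidelberg.

Hall, P. and Turlach, B. A. (1999). "Reducing bias in curve estimation by use of weights". *Comput. Statist. Data Anal.*, **30**, 67–86.

Nadaraya, E. A. (1964). "On estimating regression". *Theory Probab. Appl.*, **9**, 141–142.

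Stone, C. J. (1982). "Optimal global rates of convergence for nonparametric regression". *Ann. Statist.*, **10**, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Watson, G. S. (1964). "Smooth regression analysis". *Sankhyā*, Ser. A, **26**, 359–372.

Yoon, S., Park, F. C., Yun, G., Kim, I. and Noh, Y.-K. (2023). "Variational weighting for kernel density ratios". *Advances in Neural Information Processing Systems*, **36**. arXiv:2311.03001.
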